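\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A simple proof of the detectability transition in the joint stochastic block model: from noise propagation to dimension halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study clustering in the joint stochastic block model, where a sparse graph on items is observed together with a sparse bipartite graph of features. From the stability of belief propagation, Zhou, Li and Zhang located its detectability transition at $c_1\lambda_A^2+c_2c_3\lambda_F^4=1$. We give a short, self-contained and rigorous treatment. For any number of groups we determine the stability threshold, which equals theirs whenever the two graphs share a leading direction, and we prove that above it the groups are detected in polynomial time. For two balanced groups we prove that no algorithm succeeds at or below it. For arbitrary parameters both the formula and the impossibility claim can fail.

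The main simplification is on the algorithmic side. The variance computed in the stability analysis is a squared Frobenius norm, and it confines a signal to a known subspace of dimension $o(n)$. A few held-out edges then halve this dimension repeatedly at negligible loss. No trace method, enumeration of intersecting walks or semidefinite program is needed, and the proof covers the ordinary stochastic block model as a special case.
\end{abstract}

\maketitle

\section{Introduction}
Network data often carry two kinds of evidence about the groups of their nodes. An article cites other articles, and it also contains key words. The joint stochastic block model (JSBM)~\cite{hric,zlz} describes both, by attaching a bipartite graph of features to the stochastic block model (SBM)~\cite{holland}. A basic question is how much evidence of the two kinds is needed before the groups can be found at all.

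The main theoretical result of Zhou, Li and Zhang~\cite{zlz}, their Eq.~(11), answers this question with a phase transition at
\begin{equation}\label{eq:zlz}
c_1\lambda_A^2+c_2c_3\lambda_F^4=1 .
\end{equation}
Here $c_1,c_2,c_3$ are average degrees, and $\lambda_A,\lambda_F$ measure the signal in the two graphs. Following Decelle \textit{et al.}~\cite{dkmz}, they propagate a small noise through belief propagation (BP) on a tree and ask whether its variance grows. The passage from this calculation to detectability rests on the cavity method and is not proved there.

For the ordinary SBM, that passage is known but takes considerable work. Impossibility for two balanced groups is due to Mossel, Neeman and Sly~\cite{mns1}. Efficient detection above the threshold was proved in~\cite{massoulie,mns2}, and extended or simplified in~\cite{blm,as,hs,sm,mrw,dm}. These algorithmic proofs depend, directly or through a quoted spectral theorem, on controlling how walks of logarithmic length can intersect. A model with Gaussian features was treated in~\cite{dmms,lusen}.

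In this study we show that the calculation on the tree is almost sufficient by itself. It gives a subspace of dimension $o(n)$ that is correlated with the labels. We make no attempt to show that the spurious directions are few. We remove them, half at a time, using edges set aside in advance. Each round needs one variance estimate and a few lines of linear algebra.

Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:bp} linearizes BP. Sec.~\ref{sec:transition} states the theorem and explains its scope. Sec.~\ref{sec:alg} presents the algorithm and its analysis. Sec.~\ref{sec:compare} compares the argument with earlier ones, and Sec.~\ref{sec:con} concludes. The appendices contain the remaining proofs.

\section{Joint stochastic block model}\label{sec:model}
There are $n$ items $i,j,\dots$ and $m$ features $\mu,\nu,\dots$. They receive independent labels in $\{1,\dots,\kappa\}$, where $\kappa\ge2$, with $t_i\sim\alpha$ and $t_\mu\sim\beta$ for positive probability vectors $\alpha,\beta$. Given the labels, each edge $ij$ appears with probability $p_{t_it_j}$ and each edge $i\mu$ with probability $q_{t_it_\mu}$, all independently. We call the resulting graph $\G$. As $n\to\infty$, the quantities $\kappa,\alpha,\beta,np_{ab},mq_{ab}$ and $n/m$ are fixed and known.

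The paramagnetic fixed point used in~\cite{zlz} presupposes that average degrees do not depend on labels. We therefore assume
\begin{gather}
\sum_b n\alpha_bp_{ab}=c_1,\qquad \sum_b m\beta_bq_{ab}=c_2,\notag\\
\sum_a n\alpha_aq_{ab}=c_3=nc_2/m,\label{eq:deg}
\end{gather}
with $c_1,c_2>0$.

Represent an item label $a$ by a vector $x(a)\in\mathbb R^{\kappa-1}$, chosen to have mean zero and identity covariance under $\alpha$. Choose $y(b)$ in the same way for $\beta$, and write $x_i=x(t_i)$, $y_\mu=y(t_\mu)$. The constant $1$ and the coordinates of $x$ form an orthonormal basis of $L^2(\alpha)$, and likewise for $y$. Expanding in these bases and using Eq.~\eqref{eq:deg}, we get
\begin{align}
p_{ab}&=\frac{c_1}{n}\bigl(1+x(a)^TR\,x(b)\bigr),\notag\\
q_{ab}&=\frac{c_2}{m}\bigl(1+x(a)^TS\,y(b)\bigr),\label{eq:RS}
\end{align}
for fixed matrices $R=R^T$ and $S$. When $S=0$ the features carry no information, and we have the ordinary SBM.

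The quality of estimated labels $\hat t_i$ is measured by the overlap
\begin{equation}
\mathcal O=\max_\pi\frac1n\sum_i\delta_{\pi(\hat t_i),t_i},
\end{equation}
where $\pi$ permutes the groups. To allow unequal groups we use the definition of Abbe and Sandon~\cite{as}. For a set $U$ of items, let $f_a$ be the fraction of group $a$ that lies in $U$. An algorithm \textit{detects} the groups if, for a constant $\delta>0$, it outputs a set with
\begin{equation}\label{eq:detect}
\max_af_a-\min_af_a\ge\delta
\end{equation}
with probability tending to one (w.h.p.). For uniform $\alpha$, giving one label to $U$ and another to its complement then yields $\mathcal O\ge(1+\delta)/\kappa-o(1)$, which beats a random guess.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Implied constants depend only on the model. Limits of random quantities are in probability. A \textit{leading} eigenvalue is one of largest modulus.

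\section{Belief propagation on the JSBM}\label{sec:bp}
A BP message from an item $i$ has the form
\begin{equation}
\psi^{i\to}_a\propto\alpha_a\prod_{j}\sum_bp_{ab}\psi_b^{j\to i}\;\prod_{\mu}\sum_bq_{ab}\psi_b^{\mu\to i},
\end{equation}
and a message from a feature is $\psi_b^{\mu\to}\propto\beta_b\prod_j\sum_aq_{ab}\psi_a^{j\to\mu}$. The products run over the neighbors other than the recipient. As in the stability analysis of~\cite{zlz}, the fields due to non-edges are held at their paramagnetic values, where they cancel in the normalization.

Write the messages as $\alpha_a(1+x(a)^T\xi)$ and $\beta_b(1+y(b)^T\xi)$, so that $\xi=0$ is the paramagnetic fixed point. By Eq.~\eqref{eq:RS}, $\sum_bp_{ab}\psi_b^{j\to i}$ is proportional to $1+x(a)^TR\xi^{j\to i}$, and similarly for the other factors. To first order,
\begin{align}
\xi^{i\to}&=\sum_jR\,\xi^{j\to i}+\sum_\mu S\,\xi^{\mu\to i},\notag\\
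\xi^{\mu\to}&=\sum_jS^T\xi^{j\to\mu}.\label{eq:lin}
\end{align}
Thus $R,S,S^T$ are the three Jacobians of~\cite{zlz} in orthonormal coordinates. Put
\begin{equation}
D=SS^T,\qquad\lambda_A=\|R\|,\qquad\lambda_F=\|S\| .
\end{equation}
Passing through a feature multiplies a perturbation by $D$, whose leading eigenvalue is $\lambda_F^2$.

These equations are studied on the following random tree. An item of label $a$ has independent Poisson numbers of item children and of feature children of each label $b$, with means $n\alpha_bp_{ab}$ and $m\beta_bq_{ab}$. A feature of label $b$ has independent Poisson numbers of item children of each label $a$, with means $n\alpha_aq_{ab}$. The root $o$ is an item with label drawn from $\alpha$ or, when stated, a feature with label drawn from $\beta$.

A \textit{step} goes from an item either to an item child, with matrix $R$, or through a feature child to an item grandchild, with matrix $D$. Let $L_l$ be the set of items $l$ steps below an item root. For $j\in L_l$, let $M_j$ be the product of the step matrices, ordered from $o$ to $j$. Place independent noises $\xi_j$ with mean zero and identity covariance on $L_l$. By Eq.~\eqref{eq:lin} the root receives $\sum_jM_j\xi_j$, whose total variance is
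\begin{equation}
\mathcal V_l=\E\sum_{j\in L_l}\|M_j\|_F^2 .
\end{equation}
The fixed point is \textit{unstable} if $\mathcal V_l\to\infty$.

\section{Detectability transition of the JSBM}\label{sec:transition}
On symmetric matrices of order $\kappa-1$, define
\begin{equation}
\Phi(X)=c_1RXR+c_2c_3DXD .
\end{equation}
This map is self-adjoint for the inner product $\tr(XY)$. Let $\Lambda$ be its norm, which is the modulus of its leading eigenvalue.

\begin{theorem}\label{thm}
For the JSBM the following hold.

(a) For every $l$, $\Lambda^l\le\mathcal V_l\le(\kappa-1)\Lambda^l$. Hence the paramagnetic fixed point is unstable exactly when $\Lambda>1$. Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda\le c_1\lambda_A^2+c_2c_3\lambda_F^4,
\end{equation}
with equality whenever $R$ and $D$ share a leading eigenvector.

(b) If $\Lambda>1$, a randomized polynomial-time algorithm detects the groups.

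(c) If $\kappa=2$, $\alpha=\beta=(\frac12,\frac12)$ and $\Lambda\le1$, every estimator has $\E\,\mathcal O\le\frac12+O(n^{-1/16})$. In particular, no algorithm detects the groups, whatever its running time.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:noise}, part (b) in Sec.~\ref{sec:alg} with Appendices~\ref{app:local} and~\ref{app:halve}, and part (c) in Appendix~\ref{app:converse}.

Equality in Eq.~\eqref{eq:Lambda} always holds for $\kappa=2$. It also holds, for every $\kappa$, in the symmetric JSBM worked out in~\cite{zlz}. There $\alpha,\beta$ are uniform, and the edge probabilities are $p_{\rm in},q_{\rm in}$ for equal labels and $p_{\rm out},q_{\rm out}$ otherwise. Taking $y=x$, we have $x(a)^Tx(b)=\kappa\delta_{ab}-1$, so
\begin{equation}
R=\frac{1-\epsilon_1}{1+(\kappa-1)\epsilon_1}I,\qquad
S=\frac{1-\epsilon_2}{1+(\kappa-1)\epsilon_2}I,
\end{equation}
with $\epsilon_1=p_{\rm out}/p_{\rm in}$ and $\epsilon_2=q_{\rm out}/q_{\rm in}$. In these cases the threshold $\Lambda=1$ is Eq.~\eqref{eq:zlz}. For two balanced groups, Theorem~\ref{thm} proves the phase boundary drawn in Fig.~3 of~\cite{zlz} and settles the critical line itself.

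Two limits on the generality of Eq.~\eqref{eq:zlz} should be noted. First, its derivation in~\cite{zlz} replaces a product of Jacobians by the product of their leading eigenvalues, which tacitly assumes a shared eigenvector. Without one the formula can fail. Take $\kappa=3$, uniform labels, $c_1=c_2=c_3=3$, $R=\operatorname{diag}(\frac12,0)$ and $S=\operatorname{diag}(0,\frac12)$. The right side of Eq.~\eqref{eq:Lambda} is $21/16$, yet $\Lambda=3/4$.

Second, part (c) is false for general $\kappa$. For $\kappa\ge5$ there are symmetric SBMs with $c_1\lambda_A^2<1$ whose groups are detected by an exponential-time algorithm~\cite{as,bmnn}, and these are JSBMs with $S=0$. This fact is not used in our proofs.

\section{From noise propagation to a clustering algorithm}\label{sec:alg}
Assume $\Lambda>1$. Given the labels, the edge probabilities are the off-diagonal entries of a symmetric matrix $\bar P+K$ of order $n+m$. The known part $\bar P$ has entries $c_1/n$ between items, $c_2/m$ between items and features, and $0$ between features. The signal is
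\begin{equation}
K_{ij}=\frac{c_1}{n}x_i^TRx_j,\quad K_{i\mu}=\frac{c_2}{m}x_i^TSy_\mu,\quad K_{\mu\nu}=0 .
\end{equation}
It has rank at most $r=2(\kappa-1)$, and $\|K\|=O(1)$. We look for a unit vector $w$ with $|w^TKw|$ bounded away from zero. All projections below are orthogonal.

\subsection{Splitting the edges}
Fix $\eta>0$ so small that $\Lambda$ still exceeds $1$ when $c_1,c_2,c_3$ are multiplied by $1-\eta$. Let $J=\lceil\log_2n\rceil$. Send each edge of $\G$ independently to one of the graphs $\G_0,\dots,\G_J$, choosing $\G_0$ with probability $1-\eta$ and each other graph with probability $\eta/J$. Then $\G_0$ is a JSBM above its threshold, and it supplies the starting subspace.

\begin{lemma}\label{lem:local}
From $\G_0$ one can compute in polynomial time a projection $\Pi_0$ of rank $k_0=2\lceil n/\log^4n\rceil$ such that w.h.p.\ $\|\Pi_0K\Pi_0\|\ge\delta_0$, for a constant $\delta_0>0$.
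\end{lemma}

The idea is easiest to see for two balanced groups without features. Let $W$ be the matrix indicating pairs at distance $l$, divided by $(c_1R)^l$. Applied to the vector of true labels, $W$ returns a vector of norm $O(\sqrt n)$ that is correlated with them. On the other hand $\|W\|_F^2\approx n\Lambda^{-l}=o(n)$ when $l$ grows slowly, so only $o(n)$ singular directions of $W$ matter. Appendix~\ref{app:local} gives the proof.

Each remaining graph gives a noisy view of $K$. For $s\ge1$, let $A_s$ be the adjacency matrix of $\G_s$, and define the observed matrix $Y_s$ and its error $\Delta_s$ by
\begin{equation}
Y_s=(J/\eta)A_s-\bar P=K+\Delta_s .
\end{equation}
The norm of $\Delta_s$ is large, but $\Delta_s$ is small in any directions chosen beforehand.

\begin{lemma}\label{lem:fresh}
If the unit vectors $u,v$ are functions of the labels and of $\G_0,\dots,\G_{s-1}$, then $\E(u^T\Delta_sv)^2=O(J/n)$.
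\end{lemma}

\subsection{Halving the dimension}
The next lemma is deterministic. It bounds the signal lost when half of the spectrum is discarded.

\begin{lemma}\label{lem:halve}
Let $B,\Delta$ be symmetric operators on a Euclidean space of dimension $k\ge4r$, with $\operatorname{rank}B\le r$. Let $\Pi$ project onto the span of the $\lceil k/2\rceil$ eigenvectors of $B+\Delta$ whose eigenvalues have the largest moduli. Let $\Pi_B$ project onto the range of $B$. Then
\begin{equation}
\|B-\Pi B\Pi\|\le\frac{4\|\Delta\|_F}{\sqrt k}+2\|\Delta\Pi_B\|_F .
\end{equation}
\end{lemma}

In round $s=1,2,\dots$, the algorithm diagonalizes $\Pi_{s-1}Y_s\Pi_{s-1}$ on the range of $\Pi_{s-1}$. If this range has dimension $k>4r$, it keeps the top $\lceil k/2\rceil$ eigenvectors as in Lemma~\ref{lem:halve}, and $\Pi_s$ is the projection onto their span. Otherwise it stops and returns a leading unit eigenvector $w$. Since $k_0\le n$ for large $n$, it stops by round $J$.

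To analyze a halving round, apply Lemma~\ref{lem:halve} to $B=\Pi_{s-1}K\Pi_{s-1}$ and $\Delta=\Pi_{s-1}\Delta_s\Pi_{s-1}$. The ranges of $\Pi_{s-1}$ and $B$ are determined by the labels and the earlier graphs. Summing Lemma~\ref{lem:fresh} over orthonormal bases of these ranges gives
\[
\E\|\Delta\|_F^2=O(k^2J/n),\qquad\E\|\Delta\Pi_B\|_F^2=O(kJ/n).
\]
Since $\Pi_sB\Pi_s=\Pi_sK\Pi_s$ and $k\le k_0$, it follows that
\begin{equation}
\E\|\Pi_{s-1}K\Pi_{s-1}-\Pi_sK\Pi_s\|=O\bigl(\sqrt{k_0J/n}\bigr).
\end{equation}
The expected loss over all rounds is therefore
\[
O\bigl(J^{3/2}\sqrt{k_0/n}\bigr)=O\bigl((\log n)^{-1/2}\bigr).
\]
By Lemma~\ref{lem:local} and Markov's inequality, in the last round $\|B\|\ge\delta_0-o(1)$. In that round $k\le4r$, so also $\|\Delta\|=o(1)$. Hence w.h.p.
\begin{equation}\label{eq:w}
|w^TKw|=|w^TBw|\ge\|B\|-2\|\Delta\|\ge\delta_0/2 .
\end{equation}

\subsection{Rounding}
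For a constant $T$, let $g_i=\sqrt n\,w_i$ if $|\sqrt n\,w_i|\le T$, and $g_i=0$ otherwise. Put each item $i$ in $U$ independently with probability $(1+g_i/T)/2$.

\begin{lemma}\label{lem:round}
If the unit vector $w$ satisfies $|w^TKw|\ge\delta_0/2$ w.h.p.\ and $T$ is large enough, then $U$ satisfies Eq.~\eqref{eq:detect} w.h.p., for a constant $\delta>0$.
\end{lemma}

Lemmas~\ref{lem:fresh}--\ref{lem:round} are proved in Appendix~\ref{app:halve}. The algorithm consists of breadth-first searches and $O(\log n)$ matrix decompositions of order $O(n)$, so it runs in polynomial time. Eq.~\eqref{eq:w} and Lemma~\ref{lem:round} give Theorem~\ref{thm}(b).

\section{Comparing with other proofs}\label{sec:compare}
We know of no earlier rigorous proof written for the JSBM, so we compare with the proofs for its special case, the SBM.

\noindent\textbf{1.} \textit{Spectra of walk matrices}~\cite{massoulie,blm,sm}\\
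These proofs bound every uninformative eigenvalue by the trace method, after removing walks that meet several nearby cycles. The weighted version of Stephan and Massouli\'e~\cite{sm} is the closest to a model with two kinds of edges. We need only a Frobenius norm, which is an average over neighborhoods.

\noindent\textbf{2.} \textit{Moments of walk counts}~\cite{mns2,as,hs}\\
The proof of Hopkins and Steurer~\cite{hs} is the simplest earlier one that we know. It estimates the second moment of a sum over self-avoiding walks of logarithmic length, evaluates the sum by color coding, and then solves a semidefinite program. All three ingredients are absent here. Our walks stay inside neighborhoods that are trees.

\noindent\textbf{3.} \textit{The Bethe Hessian}~\cite{mrw,dm}\\
These works build test vectors by applying local operators to the true labels, a device also found in~\cite{massoulie,blm,hhmrs}. Our vectors $Z$ in Appendix~\ref{app:local} are of this kind. The Bethe Hessian proofs also need a bound on the number of outlying eigenvalues, which they obtain from earlier spectral theorems. Lemmas~\ref{lem:fresh} and~\ref{lem:halve} take the place of that input.

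\noindent\textbf{4.} \textit{Impossibility}~\cite{mns1,bmnn}\\
The proof in~\cite{mns1} reduces the problem to non-reconstruction on trees. Banks, Moore, Neeman and Netrapalli~\cite{bmnn} deduce impossibility from a bounded second moment of the likelihood ratio, and Appendix~\ref{app:converse} follows their idea. On the critical line that moment diverges. We weight it by the squared overlap of two replicas, and the quartic decay familiar from the critical Curie--Weiss model~\cite{en} then makes it vanish.

Several other ingredients are standard. The bounded second moment on the tree is the argument of Kesten and Stigum~\cite{ks}, and the coupling with trees is as in~\cite{mns1,blm}. Sample splitting is used in~\cite{mcsherry,hs}, and rounding of the present kind in~\cite{cw,mrw}. What we have not found in earlier work is the reduction to a subspace of dimension $o(n)$ followed by repeated halving.

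\section{Conclusions}\label{sec:con}
We proved that instability of the paramagnetic fixed point implies efficient detection in the JSBM, for any number of groups and any affinities satisfying Eq.~\eqref{eq:deg}. For two balanced groups the converse holds as well, so Eq.~\eqref{eq:zlz} is the exact limit for all algorithms.

The algorithm was chosen for its short analysis. It is slower than those of~\cite{mns2,as}, and it does not describe the non-backtracking spectrum. We have not proved a converse beyond two balanced groups, nor addressed the separate claim in~\cite{zlz} that BP attains the optimal overlap.

\appendix

\section{Noise propagation on the tree}\label{app:noise}
By Eq.~\eqref{eq:deg}, the shape of the tree (its nodes and their kinds, without labels) is a Galton--Watson tree with Poisson means $c_1,c_2,c_3$, independent of the root label. Given the shape, labels pass from parent to child as a Markov chain. Each item label has law $\alpha$ and each feature label has law $\beta$. By Eq.~\eqref{eq:RS}, the mean of a child given its parent is
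\begin{gather}
\E[x_j\mid t_i]=Rx_i,\qquad\E[y_\mu\mid t_i]=S^Tx_i,\notag\\
\E[x_j\mid t_\mu]=Sy_\mu .\label{eq:means}
\end{gather}

\textit{Proof of Theorem~\ref{thm}(a).} An item has on average $c_1$ steps with matrix $R$ and $c_2c_3$ steps with matrix $D$. Conditioning on the first step gives, by induction,
\begin{equation}\label{eq:Phi}
\E\sum_{j\in L_l}M_jXM_j^T=\Phi^l(X)
\end{equation}
for every symmetric $X$. Hence $\mathcal V_l=\tr\Phi^l(I)\le\Lambda^l\|I\|_F^2=(\kappa-1)\Lambda^l$.

Now fix a symmetric $X$ with
\begin{equation}\label{eq:X}
\Phi(X)=\rho X,\qquad|\rho|=\Lambda,\qquad\|X\|=1 .
\end{equation}
The map $\Phi$ preserves the semidefinite order, and $\pm X\preceq I$. So $\pm\rho^lX\preceq\Phi^l(I)$, which gives $\Lambda^l\le\|\Phi^l(I)\|\le\mathcal V_l$.

Eq.~\eqref{eq:Lambda} is the triangle inequality for the two terms of $\Phi$. If $e$ is a leading eigenvector of both $R$ and $D$, then $\Phi(ee^T)=(c_1\lambda_A^2+c_2c_3\lambda_F^4)ee^T$, so equality holds. \done

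\section{The starting subspace}\label{app:local}
We prove Lemma~\ref{lem:local}. In this appendix all parameters refer to $\G_0$. This multiplies $K$ by $1-\eta$, which does not affect the claim. Take $X,\rho$ as in Eq.~\eqref{eq:X}, so that $|\rho|=\Lambda>1$.

\textit{Moments on the tree.} For an item root, put
\[
W_{oj}=\rho^{-l}M_jX\quad(j\in L_l),\qquad Z_o=\sum_jW_{oj}x_j,
\]
with $W_{oj}=0$ for other items $j$. For a feature root, define $W_{oj}$ and $Z_o$ by summing these quantities over the subtrees of its children. The matrices $W_{oj}$ depend only on the shape. We claim that, uniformly in $l$,
\begin{gather}
\E\sum_j\|W_{oj}\|_F^2=O(\Lambda^{-l}),\qquad\E|Z_o|^2=O(1),\label{eq:second}\\
\E[Z_o\mid t_o]=\begin{cases}Xx_o&\text{for an item root},\\ c_3XSy_o&\text{for a feature root}.\end{cases}\label{eq:first}
\end{gather}

Consider an item root. The first expectation is at most $\Lambda^{-2l}\mathcal V_l=O(\Lambda^{-l})$. By Eq.~\eqref{eq:means}, the mean of $x_j$ given the shape and $t_o$ is $M_j^Tx_o$. So Eq.~\eqref{eq:Phi} gives $\E[Z_o\mid t_o]=\rho^{-l}\Phi^l(X)x_o=Xx_o$.

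Next let $\Sigma_l=\E Z_oZ_o^T$. We have $Z_o=\rho^{-1}\sum_{j\in L_1}M_jZ'_j$, where $Z'_j$ is defined with $l-1$ steps in the subtree of $j$. Given the shape of the first step, each $Z'_j$ has second moment $\Sigma_{l-1}$. Given also the labels on $L_1$, the $Z'_j$ are independent with means $Xx_j$. Therefore
\[
\Sigma_l=\Lambda^{-2}\bigl(\Phi(\Sigma_{l-1})+\Gamma\bigr),
\]
where $\Gamma=\E\sum_{j\ne j'\in L_1}M_jXx_jx_{j'}^TXM_{j'}^T$ is finite and does not depend on $l$. Thus $\|\Sigma_l\|_F\le\Lambda^{-1}\|\Sigma_{l-1}\|_F+\|\Gamma\|_F$, and $\Sigma_l$ is bounded because $\Lambda>1$.

A feature root has a Poisson$(c_3)$ number of children. Its three claims follow from the item case by linearity, Cauchy--Schwarz and Eq.~\eqref{eq:means}.

\textit{Transfer to the graph.} Let $l=\lceil\sqrt{\log n}\,\rceil$. The \textit{ball} of a node $v$ is the union of the paths of length at most $2l+1$ that start at $v$. If the ball of $v$ in $\G_0$ is a tree with at most $n^{1/20}$ nodes, root it at $v$ and define $W_{vj}$ and $Z_v$ as above. Otherwise set them to zero.

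Apply the same cutoff on the random tree. The ball of its root has expected size $e^{O(l)}=n^{o(1)}$, so the cutoff acts with probability $o(1)$. It preserves Eq.~\eqref{eq:second}, and by Cauchy--Schwarz it changes Eq.~\eqref{eq:first} by $o(1)$.

Condition on labels for which every group size is within $n^{2/3}$ of its mean, which holds w.h.p. Choose two items $v,v'$ independently and uniformly. We couple their labelled balls with those of two independent trees. The root labels can be matched, with $v\ne v'$, except with probability $O(n^{-1/3})$. Then reveal the edges at one node at a time, breadth first.

While at most $\sqrt n$ nodes have been reached, a newly revealed edge leads to a reached node with probability $O(n^{-1/2})$ per node examined. The numbers of new neighbors of each kind and label are independent binomials $\mathrm{Bin}(N,p)$. Here $p=O(1/n)$, and $Np$ is within $O(n^{-1/3})$ of the corresponding Poisson mean $\theta$. The total variation distance to the Poisson law is at most $Np^2+|Np-\theta|=O(n^{-1/3})$. So each node examined breaks the coupling with probability $O(n^{-1/3})$. The two tree balls have expected size $n^{o(1)}$, and exceed $\sqrt n$ nodes with probability at most $n^{-1/2+o(1)}$. The coupling therefore fails with probability at most $n^{-1/3+o(1)}$.

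Let $F_v$ be $\sum_j\|W_{vj}\|_F^2$, or $|Z_v|^2$, or an entry of $Z_vx_v^T$. Let $F_*$ be its expectation on the tree with the cutoff. The cutoff ensures $|F_v|\le n^{1/10+o(1)}$. By the coupling,
\begin{align*}
\E\Bigl(\frac1n\sum_iF_i-F_*\Bigr)^2&=\E(F_v-F_*)(F_{v'}-F_*)\\
&\le n^{1/5-1/3+o(1)} .
\end{align*}
So the average of $F_i$ is w.h.p.\ within $n^{-1/20}$ of $F_*$. The same argument applies to features, with $y$ in place of $x$. Put $k=\lceil n/\log^4n\rceil$, and note that $n(\Lambda^{-l}+n^{-1/20})=o(k)$. We conclude that w.h.p.
\begin{gather}
\sum_{v,j}\|W_{vj}\|_F^2=o(k),\qquad\sum_v|Z_v|^2=O(n),\label{eq:g2}\\
\frac1n\sum_iZ_ix_i^T\to X,\qquad\frac1m\sum_\mu Z_\mu y_\mu^T\to c_3XS .\label{eq:g1}
\end{gather}

\textit{The projection.} By Eq.~\eqref{eq:g1} and the definition of $K$,
\begin{align*}
\frac1n\sum_{i,j}K_{ij}Z_iZ_j^T&\to c_1XRX,\\
\frac1n\sum_{i,\mu}K_{i\mu}Z_iZ_\mu^T&\to c_2c_3XDX .
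\end{align*}
The two limits cannot both vanish, since that would give $\rho X^2=X\Phi(X)=0$. Fix a nonzero entry of one of them, a choice that depends only on the parameters. This entry is the limit of $z^TKz'/n$, where each of $z,z'\in\mathbb R^{n+m}$ lists one coordinate of $Z_v$ on one kind of node and is zero on the other kind.

Let $\mathbf x$ be the concatenation of the $x_j$, so that $|\mathbf x|=O(\sqrt n)$. Then $z=W\mathbf x$ and $z'=W'\mathbf x$, where $W,W'$ are made of rows of the blocks $W_{vj}$. These two matrices are computed from $\G_0$ without the labels. Let $\Pi_0$ project onto a space of dimension $2k$ that contains the top $k$ left singular vectors of both. The remaining singular values of $W$ are at most $\|W\|_F/\sqrt k$, which is $o(1)$ by Eq.~\eqref{eq:g2}. Hence $|z-\Pi_0z|=o(\sqrt n)$, and likewise for $z'$. Since $|z|,|z'|=O(\sqrt n)$ and $\|K\|=O(1)$,
\[
\|\Pi_0K\Pi_0\|\ge\frac{|z^TKz'|-o(n)}{|z|\,|z'|}\ge\delta_0
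\]
w.h.p., for a constant $\delta_0>0$. \done

\section{Held-out edges, halving and rounding}\label{app:halve}
\textit{Proof of Lemma~\ref{lem:fresh}.} Condition on the labels and on $\G_0,\dots,\G_{s-1}$. The entries of $A_s$ above the diagonal remain independent. A pair already seen as an edge is absent from $\G_s$. Any other pair, with original edge probability $p=O(1/n)$, is present with probability $(\eta p/J)(1+O(1/n))$.

The entries of $\Delta_s$ thus have conditional variance $O(J/n)$. Since $\sum_{a<b}(u_av_b+u_bv_a)^2\le2$, where $a,b$ range over nodes, so does $u^T\Delta_sv$.

The conditional mean $\bar\Delta_s$ has entries $O(1/n)$ on the diagonal and on edges already seen, and $O(n^{-2})$ elsewhere. The expected number of edges is $O(n)$. Hence $\E(u^T\bar\Delta_sv)^2\le\E\|\bar\Delta_s\|_F^2=O(1/n)$. \done

\medskip
\textit{Proof of Lemma~\ref{lem:halve}.} Put $H=B+\Delta$ and $\tau=\|(I-\Pi)H\|$. Every $v$ in the range of $\Pi$ has $|Hv|\ge\tau|v|$. This range meets $\ker B$ in a subspace of dimension at least $k/2-r\ge k/4$, on which $H=\Delta$. So $\|\Delta\|_F^2\ge\tau^2k/4$. From $B=(H-\Delta)\Pi_B$ we get
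\[
\|(I-\Pi)B\|\le\tau+\|\Delta\Pi_B\|\le\frac{2\|\Delta\|_F}{\sqrt k}+\|\Delta\Pi_B\|_F .
\]
Finally, $B-\Pi B\Pi=(I-\Pi)B+\Pi B(I-\Pi)$ has norm at most $2\|(I-\Pi)B\|$. \done

\medskip
\textit{Proof of Lemma~\ref{lem:round}.} Let $\bar x=\sum_iw_ix_i$ and $\bar y=\sum_\mu w_\mu y_\mu$. Both are $O(\sqrt n)$ by Cauchy--Schwarz, and
\[
w^TKw=\frac{c_1}{n}\bar x^TR\bar x+\frac{2c_2}{m}\bar x^TS\bar y=O\bigl(|\bar x|/\sqrt n\bigr).
\]
So w.h.p.\ $|\bar x|\ge\delta_1\sqrt n$ for a constant $\delta_1>0$. The truncation satisfies $\frac1n\sum_i|\sqrt n\,w_i-g_i|\le\sum_iw_i^2/T\le1/T$. For $T=2\max_a|x(a)|/\delta_1$ or larger, it follows that $|\frac1n\sum_ig_ix_i|\ge\delta_1/2$. Since $\frac1n\sum_ix_i\to0$, Chebyshev's inequality for the rounding gives
\[
\Bigl|\frac1n\sum_{i\in U}x_i\Bigr|\ge\frac{\delta_1}{4T}-o(1).
\]
Because $\sum_a\alpha_ax(a)=0$, the vector on the left equals $\sum_a\alpha_a(f_a-\min_bf_b)x(a)+o(1)$. This forces Eq.~\eqref{eq:detect}. \done

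\section{The undetectable phase}\label{app:converse}
We prove Theorem~\ref{thm}(c). Here $x_i,y_\mu$ are independent uniform signs, $R=\pm\lambda_A$ and $S=\pm\lambda_F$. An estimator is a vector $\hat{\mathbf x}\in\{\pm1\}^n$, and $\mathcal O=\frac12+|\hat{\mathbf x}^T\mathbf x|/(2n)$. After fixing its random seed, we may assume that it is a function of $\G$.

Let $\E_0$ denote expectation over a graph with independent edges of probabilities $\bar P$. Let $\mathcal L_t$ be the likelihood ratio of the JSBM with labels $t$ against that graph, and put $N=\E_t[\mathcal L_t\,\mathbf x\mathbf x^T]$. Then
\[
\E(\hat{\mathbf x}^T\mathbf x)^2=\E_0[\hat{\mathbf x}^TN\hat{\mathbf x}]\le n\bigl(\E_0\|N\|_F^2\bigr)^{1/2}.
\]
Take an independent copy $t'$ of the labels. The products $\sigma_i=x_ix_i'$ and $\sigma_\mu=y_\mu y_\mu'$ are independent uniform signs. With $u=\frac1n\sum_i\sigma_i$, the last inequality becomes
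\begin{equation}\label{eq:cs}
\Bigl(\frac{\E(\hat{\mathbf x}^T\mathbf x)^2}{n^2}\Bigr)^2\le\E_{t,t'}\bigl[u^2\,\E_0\mathcal L_t\mathcal L_{t'}\bigr].
\end{equation}

A pair with edge probabilities $p,p'$ under $t,t'$, and $\bar p$ under $\E_0$, contributes the factor $1+(p-\bar p)(p'-\bar p)/(\bar p(1-\bar p))$. Thus
\[
\E_0\mathcal L_t\mathcal L_{t'}=\prod_{i<j}(1+\gamma_1\sigma_i\sigma_j)\prod_{i,\mu}(1+\gamma_2\sigma_i\sigma_\mu),
\]
where $\gamma_1=c_1\lambda_A^2/(n-c_1)$ and $\gamma_2=c_2\lambda_F^2/(m-c_2)$. For large $n$ all factors are positive. Using $1+s\le e^s$ and averaging over the $\sigma_\mu$, we bound the product by
\[
e^{\gamma_1n^2u^2/2}\cosh^m(\gamma_2nu)\le e^{(n\gamma_1+nm\gamma_2^2)nu^2/2}.
\]
The threshold appears in the exponent:
\[
n\gamma_1+nm\gamma_2^2=c_1\lambda_A^2+c_2c_3\lambda_F^4+O(1/n)\le1+O(1/n).
\]
So the right side of Eq.~\eqref{eq:cs} is $O(\E[u^2e^{nu^2/2}])$.

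The variable $u$ takes $n+1$ values, spaced $2/n$ apart. Each value has probability at most $e^{-nh(u)}$, where
\[
h(u)=\sum_{s\ge1}\frac{u^{2s}}{2s(2s-1)}\ge\frac{u^2}{2}+\frac{u^4}{12}
\]
is the binomial rate function. For $|u|\le\frac12$, Stirling's formula improves this bound by a factor $O(n^{-1/2})$. Therefore
\begin{align*}
\E[u^2e^{nu^2/2}]&\le O(n^{-1/2})\sum_uu^2e^{-nu^4/12}\\
&\quad+(n+1)e^{-n/192}.
\end{align*}
The sum is $O(n\int u^2e^{-nu^4/12}\,du)=O(n^{1/4})$, so the expectation is $O(n^{-1/4})$. By Eq.~\eqref{eq:cs} and Cauchy--Schwarz, $\E|\hat{\mathbf x}^T\mathbf x|/n=O(n^{-1/16})$. This proves the bound on $\E\,\mathcal O$. Detection would give $\mathcal O\ge(1+\delta)/2-o(1)$ w.h.p., so it is impossible. \done

\end{document}
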